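# HONEST CONFIDENCE INTERVALS IN LOW RANK REGRESSION WITHOUT A SIGNAL STRENGTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short a confidence interval for an entry, or any bilinear form, of a low rank $p\times T$ regression matrix can be if it must be valid whatever the sizes of the nonzero singular values. The design has full column rank. The rank is at most $R$, and the leverages of the target in the two singular spaces are at most $\mu R/p$ and $\mu R/T$, with $\mu$ and $R$ known. For Gaussian errors of known variance and $\mu R\le p\le T$, the minimax half-length, in units of the least squares standard error, has order
$$\min\Big\{1,\ \sqrt{\mu R/p}+\mu R/(pT)^{1/4}\Big\}.$$
Among intervals of fixed length we find its exact asymptotic value in three regimes. It is the oracle value if $\mu R\ll\sqrt{T/p}$, the least squares value if $\mu R\gg(pT)^{1/4}$, and $\mu R/(pT)^{1/4}$, with constant one, in between. So for square matrices and bounded $\mu$, low rank stops being useful at $R\asymp\sqrt p$, although the oracle interval stays short until $R\asymp p$. When $\mu R\le\sqrt p$, the second term must be paid even at matrices of smaller rank and leverage whose factors are all strong. A Perturbation Bootstrap interval with a bias allowance attains the order $\sqrt{\mu R/p}+\mu R/(pT)^{1/4}$ for heteroskedastic errors with a known sub-Gaussian bound and nondegenerate covariances, provided the design has small leverage and can be split evenly.

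*Key words and phrases.* BBP threshold, honest confidence interval, low rank matrix, multivariate regression, nuclear norm, Perturbation Bootstrap, weak factors.

## 1. INTRODUCTION

We work with the regression model
$$Y=XA+E,\tag{1.1}$$
where $Y$ and $E$ are $n\times T$, the design $X$ is a non-random $n\times p$ matrix, and the $p\times T$ coefficient matrix $A$ has low rank. The target is a bilinear form $f(A)=\boldsymbol x^\top A\boldsymbol y$. It may be a single coefficient, a contrast, or the mean of one response at a given covariate value.

Choudhury, Das and Chatterjee (2026) study the nuclear norm penalized (NNP) estimator
$$\tilde A_n=\arg\min_B\big\{\|Y-XB\|_F^2+\lambda_n\|B\|_*\big\}.\tag{1.2}$$
They derive its limit law and show that a Perturbation Bootstrap (PB), centered at a thresholded estimator, reproduces that law. This gives intervals for the entries of $A$ without knowledge of the rank. Their asymptotics keep $p$, $T$ and $A$ fixed. Each nonzero singular value of $XA$ then grows like $\sqrt n$, and the threshold eventually separates signal from noise.

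Low rank matters most when $p$ and $T$ are large, however, and a user cannot tell whether another factor lies below the threshold. Bootstrap approximations for shrinkage estimators are also known to be non-uniform (Leeb and Pötscher (2006)). We therefore ask how much low rank can shorten an interval that is *honest* in the sense of Li (1989), that is, valid over a whole class of low rank matrices. We put no lower bound on the nonzero singular values.

Let the rank be at most $R$, and let the leverages of the target be at most $\mu R/p$ and $\mu R/T$, as in the usual incoherence condition. Suppose that $\mu R\le p\le T$ and that the errors are Gaussian with known variance. Measure length in least squares standard errors. Theorem 3.2 shows that the shortest honest interval of fixed length and level $1-\alpha>1/2$ has half-length asymptotic to
$$\begin{cases} z_{\alpha/2}\sqrt{\mu R/p}, & \mu R\ll\sqrt{T/p},\\[2pt] \mu R/(pT)^{1/4}, & \sqrt{T/p}\ll\mu R\ll(pT)^{1/4},\\[2pt] z_{\alpha/2}, & \mu R\gg(pT)^{1/4}.\end{cases}\tag{1.3}$$
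Theorem 3.1 gives the order for all $p$ and $T$. In the first regime weak factors cost nothing. In the last, least squares is asymptotically optimal and the low rank assumption is of no use. The middle value comes from the threshold $(pT)^{1/4}$ at which a factor separates from the noise spectrum, known as the BBP threshold (Baik, Ben Arous and Péché (2005); Benaych-Georges and Nadakuditi (2012)).

We also show that the second term cannot be avoided by adapting to strong factors when $\mu R\le\sqrt p$ (Theorem 3.3). For orthogonal designs, we obtain the minimax rate in the entrywise maximum norm over a range of $\mu R$ (Corollary 3.1) and a lower bound for intervals centered at (1.2) (Proposition 3.1). Theorem 4.1 gives a PB interval for non-Gaussian errors.

Asymptotically normal inference for linear forms of large low rank matrices is due to Chen, Fan, Ma and Yan (2019), Xia and Yuan (2021) and Chernozhukov, Hansen, Liao and Zhu (2023), among others. Choi, Kwon and Liao (2023) allow the rank to be overstated, and Fan, Yan and Zheng (2024) allow fairly weak factors. These results need the relevant singular values to dominate the noise. See also Huang and Gu (2026) for oracle inference in generalized factor models. Honest sets without a signal condition are known in the Frobenius norm (Carpentier, Klopp, Löffler and Nickl (2018)), but they say little about one entry.

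The work closest to ours is Zhu (2019). For factor models with bounded entries, he shows that an interval valid at all factor strengths cannot shrink to zero if the number of factors is unknown. Armstrong, Weidner and Zeleneev (2022) give intervals robust to weak factors for a slope coefficient in a panel. To our knowledge, neither the rate under leverage bounds nor the constants in (1.3) were known. The two terms in our rate parallel those found by Cai and Guo (2017) for sparse regression.

Several ingredients are borrowed. Adding a worst case bias to an interval goes back to Donoho (1994), and the argument against adaptation follows Low (1997). Our estimators resemble synthetic control weights (Abadie, Diamond and Hainmueller (2010)) and the row–inverse–column estimator of Agarwal, Dahleh, Shah and Shen (2023). The scale $(pT)^{1/4}$ in subspace estimation appears in Cai and Zhang (2018). That a subcritical factor cannot be consistently detected is shown by Onatski, Moreira and Hallin (2013). Our lower bound needs a different argument, because a factor with high leverage may be detectable while its contribution to $f(A)$ remains unknown. We choose a prior whose posterior is exactly a truncated Gaussian, in the spirit of the spherical model of Kosterlitz, Thouless and Jones (1976).

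Section 2 fixes notation and conditions. Section 3 states the results on length, and Section 4 treats the bootstrap. Lemmas are in Appendix A and the proofs of the main results are in Appendix B.

## 2. NOTATIONS AND REGULARITY CONDITIONS

We write $|\cdot|$ for the Euclidean norm, or for the length of an interval. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. Limits are taken along sequences of models, and "whp" means with probability tending to one.

Rescale $\boldsymbol x$ and $\boldsymbol y$ so that
$$a=(X^\top X)^{-1/2}\boldsymbol x,\qquad b=\boldsymbol y$$
are unit vectors. Put $\Theta=(X^\top X)^{1/2}A$, so that $f(A)=a^\top\Theta b$. Let $P_U$ and $P_V$ be the projectors onto the column and row spaces of $\Theta$. The *leverages* of the target are
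$$h_1(A)=|P_Ua|^2,\qquad h_2(A)=|P_Vb|^2 .$$
Define
$$\mathcal A=\{A:\operatorname{rank}(A)\le R,\ h_1(A)\le\ell_1,\ h_2(A)\le\ell_2\}$$
and
$$\nu=(pT)^{1/4},\qquad \rho=\sqrt{\ell_1+\ell_2},\qquad \beta=\nu\sqrt{\ell_1\ell_2}.$$
We use the following conditions.

- **(C.1)** $X$ has full column rank and $A\in\mathcal A$. The numbers $R\ge1$, $\ell_1\in[R/p,1]$ and $\ell_2\in[R/T,1]$ are known.
- **(C.2)** The entries of $E$ are independent $N(0,\sigma^2)$, with $\sigma$ known.
- **(C.2)′** The rows $E_i$ are independent and centered. For a known $\sigma$, $\mathbf E\exp(E_iw)\le\exp(\sigma^2|w|^2/2)$ for all $w\in\mathbf R^T$.
- **(C.3)** The observations are split into five non-random groups. Their designs satisfy $X_{(k)}^\top X_{(k)}\succeq\kappa X^\top X$ for $k\le4$ and $X_{(5)}^\top X_{(5)}\succeq\kappa_5X^\top X$, where $\kappa,\kappa_5>0$.
- **(C.4)** $\operatorname{Cov}(E_i)\succeq c\,\sigma^2I_T$ for a fixed $c>0$. The largest diagonal entry $h_{\max}$ of the hat matrix of $X_{(5)}$ tends to zero.

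Condition (C.1) places no restriction on the sizes, ratios or multiplicities of the singular values. A matrix of rank $R$ has average leverages $R/p$ and $R/T$ over orthonormal bases, which explains the lower limits on $\ell_1$ and $\ell_2$. The standard scaling is
$$\ell_1=\mu R/p,\qquad \ell_2=\mu R/T,\qquad \mu\ge1.\tag{2.1}$$

Under (C.2), the statistic $\hat\Theta=(X^\top X)^{-1/2}X^\top Y=\Theta+\sigma Z$ is sufficient, and $Z$ is standard Gaussian. The least squares estimator $a^\top\hat\Theta b$ has standard error $\sigma$. If the rank is known and the singular values are large, the efficient standard error is $\sigma(h_1+h_2-h_1h_2)^{1/2}$. So $\sigma\rho$ is the order of the oracle length.

Conditions (C.2)′, (C.3) and (C.4) are used only for the bootstrap. Suppose that the largest hat value of $X$ is $o(1/\log 2p)$. By the matrix Chernoff inequality (Tropp (2012)), a random split with fixed group proportions then satisfies (C.3) whp, with constants close to those proportions.

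## 3. MAIN RESULTS ON THE LENGTH OF HONEST INTERVALS

Fix $\alpha\in(0,1/2)$. Allowing randomized estimators, define the minimax half-length
$$L_\alpha=\inf\Big\{L:\ \sup_{A\in\mathcal A}\mathbf P_A\big(|\hat f-f(A)|>L\big)\le\alpha\ \text{ for some }\hat f\Big\}.$$
The first result holds in finite samples.

**Theorem 3.1.** *Assume (C.1) and (C.2). There are constants $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that*
$$c_\alpha\min\{1,\rho+\beta\}\le L_\alpha/\sigma\le C_\alpha\min\{1,\rho+\beta\}.$$

The proof is in Section B.1. The term $\beta$ has a simple meaning. A factor whose singular value in $\Theta$ is just below $\sigma\nu$ can contribute almost $\sigma\beta$ to the target. When $\beta$ is small, the data do not reveal the sign of that contribution. The next theorem shows that this account is exact.

**Theorem 3.2.** *Assume (C.1), (C.2) and (2.1), and let $p\le T$.*

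*(a) If $\mu R/\sqrt{T/p}\to0$, then $L_\alpha=(1+o(1))\,z_{\alpha/2}\,\sigma\sqrt{\mu R/p}$.*

*(b) If $\mu R/\sqrt{T/p}\to\infty$ and $\mu R/(pT)^{1/4}\to0$, then $L_\alpha=(1+o(1))\,\sigma\mu R/(pT)^{1/4}$.*

*(c) If $\mu R/(pT)^{1/4}\to\infty$, then $L_\alpha=(1+o(1))\,z_{\alpha/2}\,\sigma$.*

The proof is in Section B.2. For $p>T$, exchange $p$ and $T$.

The interval in part (b) is explicit. Take $\sigma=1$ and rotate so that $a$ and $b$ are the first coordinate vectors. Put $q=p-1$, $N=T-1$ and $\nu_0=(qN)^{1/4}$, and write
$$\hat\Theta=\begin{pmatrix}y_0&y_1^\top\\ y_2&Y_c\end{pmatrix},\qquad S=\frac{Y_cY_c^\top-(q+N)I}{\nu_0^2},\tag{3.1}$$
where $Y_c$ is $q\times N$. Fix $\varepsilon\in(0,1)$. Let $\chi:\mathbf R\to[0,1]$ be continuous, equal to $0$ below $2+\varepsilon^2/4$ and equal to $1$ above $2+\varepsilon^2/2$. Set $k(x)=\chi(x)/\sqrt{x^2-4}$ for $x>2$, and $k(x)=0$ otherwise. Define
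$$\tilde f=\nu_0^{-2}\,y_1^\top Y_c^\top k(S)\,y_2.\tag{3.2}$$
In regime (b), the interval $\tilde f\pm(1+\varepsilon)\beta$ covers whp, uniformly over $\mathcal A$. The function $k$ removes the leading bias of every factor above the threshold, so only factors below or near the threshold have to be allowed for.

One might hope to use a shorter interval when the data show only strong factors. The next result rules this out, and it allows random length.

**Theorem 3.3.** *Assume (C.1) and (C.2), with $p,T\ge4$, $\ell_1\le p^{-1/2}$ and $\ell_2\le T^{-1/2}$. Let $A_0$ be any matrix with $\operatorname{rank}(A_0)<R$, $h_1(A_0)\le\ell_1/2$ and $h_2(A_0)\le\ell_2/2$. Then every random interval $I$ satisfies, for $0<\varepsilon\le1/4$,*
$$\inf_{A\in\mathcal A}\mathbf P_A\big(f(A)\in I\big)\le2\varepsilon+\mathbf E_{A_0}\min\Big\{1,\frac{4|I|}{\varepsilon\sigma\beta}\Big\}.$$
*In particular, an honest interval of level $1-\alpha$ has $\mathbf E_{A_0}|I|\ge(1-\alpha)^2\sigma\beta/32$. If $|I|=o_P(\sigma\beta)$ under $A_0$, the worst case coverage tends to zero.*

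The proof is in Section B.3. Under (2.1) with $\sqrt{T/p}\ll\mu R\le\sqrt p\le\sqrt T$, we have $\rho=o(\beta)$. Any interval with oracle length at one such $A_0$ then has worst case coverage tending to zero. This applies to bootstrap intervals, however they are thresholded.

We turn to simultaneous statements. Let $X^\top X=nI$, and let $\mathcal I$ be the set of matrices of rank at most $R$ that obey the leverage bounds (2.1) at every entry. Define $L_\alpha^\infty$ like $L_\alpha$, with the error $\max_{i,j}|\hat A_{ij}-A_{ij}|$ and the class $\mathcal I$.

**Corollary 3.1.** *Assume (C.2) and $X^\top X=nI$. Let $\log T\le p\le T$, $\mu\ge2$ and $\mu R\le\min\{p,(pT)^{1/4}\}$. Then, up to constants depending only on $\alpha$,*
$$L_\alpha^\infty\asymp\frac{\sigma}{\sqrt n}\Big(\sqrt{\frac{\mu R\log T}{p}}+\frac{\mu R}{(pT)^{1/4}}\Big).$$

The proof is in Section B.4. Standard entrywise bounds for spectral estimators are linear in $\mu R$ (Chen, Chi, Fan and Ma (2021)). The corollary shows that, without a signal condition, a linear term is unavoidable for every estimator.

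Finally, let $L_\alpha^{\rm NNP}$ be defined like $L_\alpha$, with $\hat f$ restricted to $f(\tilde A_n)$ for a non-random $\lambda_n$.

**Proposition 3.1.** *Assume (C.1), (C.2), $X^\top X=nI$ and $(\sqrt p+\sqrt T)\sqrt{\ell_1\ell_2}\to0$. Then*
$$L_\alpha^{\rm NNP}\ge(1-o(1))\,\sigma(\sqrt p+\sqrt T)\sqrt{\ell_1\ell_2}.$$

The proof is in Section B.5. Under these assumptions and in regime (b), the NNP estimator loses at least the factor $(\sqrt p+\sqrt T)/(pT)^{1/4}$. This factor is at least $2$, and it diverges with the aspect ratio.

**Remark 3.1.** The lower bounds in Theorem 3.1 use matrices of rank one. If $R\le\min(p,T)/2$, these can be placed in the orthogonal complement of $R-1$ fixed factors that are orthogonal to $a$ and $b$. The order of $L_\alpha$ is therefore unchanged if the rank is known to equal $R$ and only one factor may be weak.

## 4. BOOTSTRAP APPROXIMATION

We now drop normality. Take $p\le T$. If $p>T$, transpose each $\hat\Theta_k$ below and exchange $(p,a,\ell_1)$ with $(T,b,\ell_2)$.

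Let $\hat A_k$ be the least squares estimator from group $k$, and put $\hat\Theta_k=(X^\top X)^{1/2}\hat A_k$. The aim is to replace $a$ by a short vector $w$ for which $\Theta^\top w$ is close to $\Theta^\top a$.

1. Let $\hat P$ be the projector onto the top $R$ left singular vectors of $\hat\Theta_1\hat\Theta_2^\top$.
2. Let $\hat w$ minimize $J(w)=(w-a)^\top\hat\Theta_3\hat\Theta_4^\top(w-a)$ over $\{w:\hat Pw=w,\ |w|^2\le\ell_1\}$.
3. Put $\hat f=\hat w^\top\hat\Theta_5b$.

Step 2 is a trust region problem in $R$ variables. Products of independent estimates are used so that the error covariances need not be estimated.

The PB is applied to the fifth group. Let $G_i^*$ be i.i.d. nonnegative weights with mean $\mu_G>0$, variance $\mu_G^2$ and a finite third moment. Form the responses
$$X_i\hat A_5+(G_i^*/\mu_G-1)(Y_i-X_i\hat A_5),$$
and repeat Step 3 with the same $\hat w$ to obtain $\hat f^*$. Let $q^*_\alpha$ be the conditional $(1-\alpha)$ quantile of $|\hat f^*-\hat f|$. For $d\ge1$, define the bias allowance
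$$B(d)=C_0\,\sigma\kappa^{-1/2}\big[(p+d)(T+d)\big]^{1/4}\sqrt{\ell_2(\ell_1+d/p)},\tag{4.1}$$
where $C_0$ is the absolute constant of Lemma A.2. Since $\ell_1\ge1/p$,
$$B(d)\le C_0(1+d)\,\sigma\kappa^{-1/2}\beta .$$

**Theorem 4.1.** *Assume (C.1), (C.2)′ and (C.3), and let $d\ge1$.*

*(a) For every $A\in\mathcal A$, with probability at least $1-10e^{-d}$,*
$$|\hat f-f(A)|\le\sigma\sqrt{2d\ell_1/\kappa_5}+B(d).$$

*(b) If (C.4) also holds, then*
$$\inf_{A\in\mathcal A}\mathbf P_A\big(|\hat f-f(A)|\le q_\alpha^*+B(d)\big)\ge1-\alpha-8e^{-d}-o(1),$$
*and $q_\alpha^*\le(1+o_P(1))z_{\alpha/2}\sigma\sqrt{\ell_1/\kappa_5}$ uniformly over $\mathcal A$.*

The proof is in Section B.6. For fixed $d$, $\kappa$ and $\kappa_5$, the half-length is $O_P(\sigma(\rho+\beta))$. By Theorem 3.1 this is the optimal order whenever $\rho+\beta=O(1)$. No relation between $T$ and $n$ is required. If $\beta=o(\sqrt{\ell_1})$, the allowance is negligible against the oracle length, even when $d\to\infty$ slowly. We have not optimized $C_0$, and we make no claim about numerical performance in small samples.

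## APPENDIX A. REQUISITE LEMMAS

Call a random matrix $Z$ *standard sub-Gaussian* if $\mathbf E\exp\langle M,Z\rangle\le\exp(\|M\|_F^2/2)$ for all $M$.

**Lemma A.1** (Projected noise). *Let $Z$ be standard sub-Gaussian. Let $P$ and $Q$ be non-random, with ranks at most $j$ and $m$. With probability at least $1-e^{-d}$,*
$$\|PZQ\|\le5\|P\|\|Q\|\sqrt{j+m+d}.$$

*Proof.* Take $1/4$-nets of the unit spheres in the row space of $P$ and the column space of $Q$. There are at most $9^{j+m}$ pairs $(u,v)$ of net points, and $\|PZQ\|\le2\|P\|\|Q\|\max u^\top Zv$. Apply $\mathbf P(u^\top Zv>x)\le e^{-x^2/2}$ and a union bound. ∎

**Lemma A.2** (Bias of the weights). *Let $p\le T$ and assume (C.1). Let $\hat\Theta_k=\Theta+\tau Z_k$ for $k\le4$, with $Z_k$ independent and standard sub-Gaussian. Define $\hat w$ by Steps 1 and 2. There is an absolute constant $C_0$ such that, for $d\ge1$, with probability at least $1-8e^{-d}$,*
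$$|(\hat w-a)^\top\Theta b|\le C_0\tau\big[(p+d)(T+d)\big]^{1/4}\sqrt{\ell_2(\ell_1+d/p)}.$$

*Proof.* By scaling, take $\tau=1$. Put $\nu_d=[(p+d)(T+d)]^{1/4}$, so that $p+d\le\nu_d^2$.

*Step 1.* Write
$$\hat\Theta_1\hat\Theta_2^\top=(\Theta+Z_1P_V)(\Theta+Z_2P_V)^\top+\Delta,\qquad\Delta=Z_1(I-P_V)Z_2^\top .$$
Apply Lemma A.1 to $Z_1P_V$, $Z_2P_V$ and $Z_2$, and then to $\Delta$ given $Z_2$. With probability at least $1-4e^{-d}$,
$$\|Z_1P_V\|+\|Z_2P_V\|\le C\nu_d,\qquad\|\Delta\|\le C\nu_d^2 .$$
The first product above has rank at most $R$. So the $(R+1)$-th singular value of $\hat\Theta_1\hat\Theta_2^\top$ is at most $\|\Delta\|$. For a unit vector $x$ with $\hat Px=0$, this gives
$$2\|\Delta\|\ge x^\top(\Theta+Z_1P_V)(\Theta+Z_2P_V)^\top x\ge|\Theta^\top x|^2-C\nu_d|\Theta^\top x|-C\nu_d^2 .$$
Hence $\|(I-\hat P)\Theta\|\le C\nu_d$. The vector $w_0=\hat PP_Ua$ is feasible in Step 2 of the procedure. Since $\Theta^\top a=\Theta^\top P_Ua$,
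$$|\Theta^\top(w_0-a)|\le C\nu_d\sqrt{\ell_1}.\tag{A.1}$$

*Step 2.* Condition on $\hat P$. Let $\Pi$ be the projector onto the span of $a$, $P_Ua$ and the range of $\hat P$. Its rank is at most $R+2$. Four more applications of Lemma A.1 show that, with probability at least $1-4e^{-d}$,
$$\|\Pi Z_3P_V\|+\|\Pi Z_4P_V\|\le C\sqrt{R+d},\qquad\|\Pi Z_3Z_4^\top\Pi\|\le C\sqrt{(R+d)(T+d)}.$$
Put $a_\perp=a-P_Ua$ and $e(w)=|\Theta^\top(w-a)|$. We have
$$J(w)=e(w)^2+(w-a)^\top(Z_3+Z_4)\Theta^\top(w-a)+(w-a)^\top Z_3Z_4^\top(w-a).$$
For feasible $w$, the vector $w-a$ lies in the range of $\Pi$ and is within $2\sqrt{\ell_1}$ of $-a_\perp$. Therefore
$$\big|J(w)-e(w)^2-a_\perp^\top Z_3Z_4^\top a_\perp\big|\le C\sqrt{R+d}\;e(w)+C\sqrt{(R+d)(T+d)\ell_1}.$$
The inequality $J(\hat w)\le J(w_0)$ and (A.1) now give
$$e(\hat w)^2\le C\Big[\nu_d^2\ell_1+R+d+\sqrt{(R+d)(T+d)\ell_1}\Big]\le C\nu_d^2(\ell_1+d/p),$$
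because $R+d\le p(\ell_1+d/p)$. Finally, $|(\hat w-a)^\top\Theta b|\le e(\hat w)|P_Vb|\le e(\hat w)\sqrt{\ell_2}$. ∎

In the next three lemmas $q\to\infty$, $N\ge q$, $\nu_0=(qN)^{1/4}$ and $\gamma=\sqrt{q/N}=q/\nu_0^2$. For $\zeta\in\mathbf C\setminus[-2,2]$, let $\omega=\omega(\zeta)$ be the root of $\omega+1/\omega=\zeta$ with $|\omega|>1$. For matrices, $o_P(1)$ refers to the operator norm.

**Lemma A.3** (Wishart resolvent). *Let $1\le r=o(q)$. Let $Z_0$ and $Z_1$ be independent standard Gaussian matrices of sizes $q\times(N-r)$ and $q\times r$. Let $U$ be a non-random $q\times r$ matrix with orthonormal columns. Put*
$$S_0=\nu_0^{-2}\big(Z_0Z_0^\top-(q+N)I\big),\qquad H=Z_1/\nu_0 .$$
*Then $\|S_0\|\le2+o_P(1)$, and $\|H\|\le2$ whp. For fixed $\zeta\notin[-2,2]$, with $G=(S_0-\zeta)^{-1}$ and $m=-1/(\omega+\gamma)$, each of*
$$q^{-1}\operatorname{tr}G-m,\qquad U^\top GU-mI,\qquad H^\top GH-\gamma mI,\qquad U^\top GH$$
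*is $o_P(1)$.*

*Proof.* The square roots of the eigenvalues of $Z_0Z_0^\top$ lie within $\sqrt q+x$ of $\sqrt{N-r}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Take $x=q^{1/4}$ to bound $S_0$. The same theorem bounds $H$.

For the trace, pass to a subsequence along which $\gamma$ converges. If the limit is positive, the assertion is the law of Marchenko and Pastur (1967) in our normalization. If it is zero, the assertion is the semicircle law of Bai and Yin (1988).

By rotation invariance we may take $U=\Xi(\Xi^\top\Xi)^{-1/2}$, with $\Xi$ an independent standard Gaussian matrix. Put $K=[\Xi,Z_1]$. For a standard Gaussian vector $g\in\mathbf R^q$ and a real symmetric $M$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives
$$\mathbf P\big(|g^\top Mg-\operatorname{tr}M|>C\|M\|(\sqrt{qx}+x)\big)\le2e^{-x}.$$
Take $x=\sqrt{rq}$ and a $1/4$-net of the sphere in $\mathbf R^{2r}$. This yields $q^{-1}K^\top MK=q^{-1}(\operatorname{tr}M)I+\|M\|\,o_P(1)$. Apply it with $M=I$ and, given $Z_0$, with the real and imaginary parts of $G$. ∎

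We use the lemma as follows. Let $Y_c=\nu_0UDV^\top+Z$, where $Z$ is standard Gaussian, $U$ and $V$ have $r$ orthonormal columns, and $D=\operatorname{diag}(\sqrt{t_1},\dots,\sqrt{t_r})$. Then the matrix $S$ of (3.1) is
$$S=S_0+FF^\top,\qquad F=Y_cV/\nu_0=UD+H,\tag{A.2}$$
with $S_0$ and $H$ as in Lemma A.3.

**Lemma A.4** (Removing the bias above the threshold). *In (A.2), let $r=o(q)$ and let $t_1,\dots,t_r\ge0$ be arbitrary. Put $\Lambda=S+4I$. Then whp*
$$\Lambda\succeq I,\qquad\|\Lambda^{-1/2}UD\|\le3,\qquad\|DF^\top\Lambda^{-1}\|\le10.\tag{A.3}$$
*For the function $k$ in (3.2), uniformly in $t_1,\dots,t_r$,*
$$\|DF^\top k(S)UD-D\|\le\sqrt{1+\varepsilon}+o_P(1).$$

*Proof.* Work on the event $\|S_0\|\le3$, $\|H\|\le2$. Then $\Lambda\succeq I+FF^\top$, so $\|\Lambda^{-1/2}F\|\le1$. The second bound in (A.3) follows from $UD=F-H$. The third follows from
$$DF^\top=U^\top FF^\top-U^\top HF^\top,\qquad FF^\top=\Lambda-(S_0+4I).$$

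*Step 1: resolvents.* Fix a non-real $\zeta$. The identity $F^\top(S-\zeta)^{-1}=(I+F^\top GF)^{-1}F^\top G$ gives
$$DF^\top(S-\zeta)^{-1}UD-D=-D(I+F^\top GF)^{-1}(I+F^\top GH).$$
Put $\bar D=I+D$. Since $1+\gamma m=-\omega m$, Lemma A.3 shows that
$$I+F^\top GF=m(D^2-\omega)+\bar D\,o_P(1)\,\bar D,\qquad I+F^\top GH=-\omega mI+\bar D\,o_P(1),$$
uniformly in $D$. The number $\omega$ is non-real, so $|t-\omega|\ge c(1+t)$ for all $t\ge0$. Also $|m|$ is bounded above and away from zero. Hence $m(D^2-\omega)\bar D^{-2}$ has a bounded inverse, and
$$DF^\top(S-\zeta)^{-1}UD=D+\omega D(D^2-\omega)^{-1}+o_P(1)=\operatorname{diag}\Big(\frac{t_j^{3/2}}{t_j-\omega}\Big)+o_P(1).$$
The function $\zeta\mapsto1/(t-\omega)$ is the Stieltjes transform of the probability measure
$$\pi_t(dx)=\frac{\sqrt{4-x^2}}{2\pi(1-tx+t^2)}\mathbf 1_{(-2,2)}(x)\,dx+\mathbf 1\{t>1\}(1-t^{-2})\,\delta_{t+1/t}(dx).$$
This is seen from its boundary values on $(-2,2)$ and its residue at $\omega=t$. So, for every finite linear combination $\varphi$ of functions $(x-\zeta)^{-1}$,
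$$DF^\top\varphi(S)UD=\operatorname{diag}\Big(t_j^{3/2}\int\varphi\,d\pi_{t_j}\Big)+o_P(1).\tag{A.4}$$

*Step 2: approximation.* Let $\|\varphi\|_\circ=\sup_{x\ge-3}(x+4)^{3/2}|\varphi(x)|$. By (A.3), the left side of (A.4) has norm at most $30\|\varphi\|_\circ$. The diagonal matrix has norm at most $2\|\varphi\|_\circ$, since for $t>1$ the continuous part of $\pi_t$ has mass $t^{-2}$. Thus (A.4) extends to $k$ if $\|k-\varphi\|_\circ$ can be made arbitrarily small.

The functions $(x+4)^{1/2}(x-\zeta)^{-1}$, with $\zeta$ non-real and $\zeta\ne\mathrm i$, span a dense subspace of $C_0[-3,\infty)$. Indeed, a finite measure that annihilates them vanishes, by Stieltjes inversion. The function $(x+4)^{1/2}\{(x-\mathrm i)k(x)-1\}$ belongs to $C_0[-3,\infty)$. Approximate it uniformly by $(x+4)^{1/2}\varphi_1(x)$ from that span, and take $\varphi=(1+\varphi_1)/(x-\mathrm i)$. By partial fractions, $\varphi$ has the required form.

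Finally, $\sqrt{(t+1/t)^2-4}=t-1/t$ for $t>1$. Hence
$$t^{3/2}\int k\,d\pi_t=\sqrt t\;\chi(t+1/t)\,\mathbf 1\{t>1\}.$$
This lies in $[0,\sqrt t]$, and it equals $\sqrt t$ when $t\ge1+\varepsilon$. ∎

**Lemma A.5** (A hidden factor). *Assume (C.2) with $\sigma=1$, $p\le T$ and $p\to\infty$, in the coordinates of (3.1). Fix $t\in(0,1)$ and $\eta\in(0,1]$, and let $u_0>0$ tend to zero. There are priors $\Pi_s$, $s\in\mathbf R$, on rank one matrices $\Theta$ with $a^\top\Theta b=su_0$, such that the following hold uniformly in $s$.*

*(i) Whp, $h_1\le(1+\eta)u_0^2$ and $h_2\le(1+\eta)s^2/(t\nu^2)$. Whp, the other rows and columns have leverages at most $C(\log p)/p$ and $C(\log T)/T$.*

*(ii) The marginal law of $\hat\Theta$ is within $o(1)$ in total variation of a law $Q_s$ of the following form. The last $T-1$ columns have a distribution free of $s$. Given them, the first column is*
$$N\Big(su_0\begin{pmatrix}1\\ \psi\end{pmatrix},\ I+s^2\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix}\Big).$$
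*Here $\psi$ and $\Gamma\succeq0$ depend only on those columns, $|\psi|\le3t/(1-t)^2$ and $\|\Gamma\|\le C_t/p$.*

*Proof.* *Step 1: the prior.* Put
$$\varrho=\frac{t\gamma}{1+t\gamma},\qquad\zeta=t+\frac1t,\qquad z=q+N+\nu_0^2\zeta .$$
For a small fixed $\delta$, let $\mathcal S=\{\xi\in\mathbf R^q:\ ||\xi|^2-1|\le\delta\}$. Let $u=(u_0,\xi)$, where $\xi$ has density proportional to
$$\mathbf 1_{\mathcal S}(\xi)\,(1-\varrho|u|^2)^{-N/2}\exp(-\varrho z|\xi|^2/2).$$
Put $\vartheta=\varrho/(1-\varrho|u|^2)$. Draw $g\sim N(0,I_N)$ independently, and set
$$\Theta=u\,\big(s,\ \sqrt\vartheta\,g^\top\big).$$
On $\mathcal S$ we have $\vartheta=t\gamma(1+O(\delta))$. Thus $\vartheta|g|^2=t\nu_0^2(1+O(\delta))$ whp. The leverages are $h_1=u_0^2/|u|^2$ and $h_2=s^2/(s^2+\vartheta|g|^2)$, and both $\xi$ and $g$ are spherically symmetric. This proves (i) for small $\delta$. We also take $\delta$ so small that $t_1=\vartheta|\xi|^2|g|^2/\nu_0^2\le1$ whp.

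*Step 2: the posterior.* Given $\xi$, the last $N$ columns of $\hat\Theta$ are independent centered Gaussian vectors with precision matrix $I-\varrho uu^\top$. Their likelihood is proportional to
$$(1-\varrho|u|^2)^{N/2}\exp\big(\tfrac\varrho2\,\xi^\top Y_cY_c^\top\xi+\varrho u_0\,\xi^\top Y_cy_1\big).$$
The first factor cancels against the prior. When $S\prec\zeta I$, the posterior of $\xi$ given these columns is therefore $N(u_0\psi,\Gamma)$ conditioned on $\mathcal S$, where
$$\psi=\nu_0^{-2}(\zeta-S)^{-1}Y_cy_1,\qquad\Gamma=\frac{1+t\gamma}{tq}(\zeta-S)^{-1}.$$

*Step 3: the conditioning is negligible.* Given $(\xi,g)$, the representation (A.2) holds with $r=1$. For any fixed $\zeta'>2$, Lemma A.3 gives
$$F^\top(\zeta'-S_0)^{-1}F=\frac{t_1+\gamma}{\omega(\zeta')+\gamma}+o_P(1).$$
This is less than one whp, so $S\prec\zeta'I$ whp. Since $\zeta-2=(1-t)^2/t$, it follows that $\|(\zeta-S)^{-1}\|\le\tfrac32t/(1-t)^2$ whp. This bounds $\|\Gamma\|$.

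The resolvents of $S$ and $S_0$ at $\zeta$ differ by a bounded matrix of rank one, and $\omega(\zeta)=1/t$. Hence
$$\operatorname{tr}\Gamma=\frac{1+t\gamma}{t}\cdot\frac1{1/t+\gamma}+o_P(1)=1+o_P(1).$$
Next, $y_1=u_0\sqrt\vartheta\,g+z_1$, with $z_1$ standard Gaussian and independent of $Y_c$. We have $|u_0\sqrt\vartheta\,Y_cg|=u_0\sqrt\vartheta\,|g|\,\nu_0|F|=o_P(\nu_0^2)$. Given $Y_c$, the variable $|Y_cz_1|^2$ has mean $\|Y_c\|_F^2=\nu_0^4(1+o_P(1))$ and variance $O_P(qN^2)=o_P(\nu_0^8)$. Thus $|Y_cy_1|\le2\nu_0^2$ whp, which bounds $|\psi|$.

Under $N(u_0\psi,\Gamma)$, the variable $|\xi|^2$ now has mean $1+o_P(1)$ and variance $O_P(1/q)$. So this Gaussian law gives $\mathcal S$ mass $1-o_P(1)$, and it is within $o_P(1)$ of the posterior in total variation. The first column of $\hat\Theta$ is $su$ plus independent standard noise. This proves (ii), with $\psi$ and $\Gamma$ set to zero on the exceptional event. ∎

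Two Gaussian laws with means $\pm v$ and a common covariance $\succeq I$ are within $|v|$ in total variation. Hence
$$\operatorname{TV}(Q_s,Q_{-s})\le C_t|su_0|.\tag{A.5}$$

**Lemma A.6** (A normal mean on a long interval). *If $W\sim N(s,1)$, every randomized estimator $\hat s$ satisfies*
$$\inf_{|s|\le M}\mathbf P_s(|\hat s-s|\le L)\le2\Phi(L)-1+\frac1{2M}.$$

*Proof.* Condition on the randomization and average over $s\in[-M,M]$, integrating in $s$ first. For each observed value in $[-M,M]$, the inner integral is at most $2\Phi(L)-1$. Observed values outside $[-M,M]$ contribute at most $2\int_0^\infty(1-\Phi)<1$ in total. ∎

## APPENDIX B. PROOF OF MAIN RESULTS

In Sections B.1–B.5 we take $\sigma=1$ and work with $\hat\Theta=\Theta+Z$. By transposition we may assume $p\le T$.

### B.1. Proof of Theorem 3.1

*Upper bound.* Least squares gives $L_\alpha\le z_{\alpha/2}$. Next let $\kappa_1=\dots=\kappa_4=\kappa<1/4$ and $\kappa_5=1-4\kappa$. With independent standard Gaussian matrices $\Xi_k$, put
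$$\hat\Theta_k=\hat\Theta+\kappa_k^{-1/2}\Xi_k-\sum_{j=1}^5\kappa_j^{1/2}\Xi_j .$$
These matrices are independent and Gaussian, with mean $\Theta$ and entrywise variances $1/\kappa_k$. Form $\hat f$ as in Section 4. Then
$$\hat f-f(A)=\hat w^\top(\hat\Theta_5-\Theta)b+(\hat w-a)^\top\Theta b.\tag{B.1}$$
Given $\hat w$, the first term is centered normal with variance at most $\ell_1/\kappa_5$. Let $\alpha'=\alpha-8e^{-d}>0$. Lemma A.2 gives
$$L_\alpha\le z_{\alpha'/2}\sqrt{\ell_1/(1-4\kappa)}+C_0(1+d)\kappa^{-1/2}\beta.\tag{B.2}$$
Take $\kappa=1/5$ and $d=\log(16/\alpha)$.

*Lower bound.* Choose unit vectors $u$ and $v$ with $a^\top u=\sqrt{\ell_1}$ and $v\perp b$. If $T=1$, then $\ell_2=1$ and we take $v=0$. For any $M$ and large enough $\theta$, the matrices $\Theta=u(\theta v+sb)^\top$, $|s|\le M$, belong to the class. In this family $f=\sqrt{\ell_1}\,s$, and $u^\top\hat\Theta b\sim N(s,1)$ is sufficient. Lemma A.6 with $M\to\infty$, and the transposed argument, give
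$$L_\alpha\ge z_{\alpha/2}\sqrt{\max(\ell_1,\ell_2)}.\tag{B.3}$$

Suppose now that $L_\alpha/\min\{1,\rho+\beta\}\to0$ along some sequence of models. By (B.3), $\rho\to0$ and $\rho=o(\beta)$. In particular $p\to\infty$. Put $\beta'=(L_\alpha\min\{1,\beta\})^{1/2}$. Then
$$\beta'\to0,\qquad\beta'=o(\beta),\qquad L_\alpha=o(\beta').$$
Apply Lemma A.5 with $t=1/2$, $\eta=1$, $u_0^2=\ell_1/2$ and $s=\pm\beta'/u_0$. Whp, $h_1\le\ell_1$ and $h_2\le8\ell_2(\beta'/\beta)^2\le\ell_2$. So both priors are asymptotically supported on $\mathcal A$, and they give $f=\pm\beta'$.

By (A.5), the two marginal laws have total variation distance $o(1)$. But the sign of an estimator with honest half-length below $\beta'$ tests between them, with error probabilities summing to at most $2\alpha+o(1)<1$. This is a contradiction. ∎

### B.2. Proof of Theorem 3.2

Under (2.1), $\beta=\mu R/\nu$ and $\beta^2/\ell_1=\mu R\sqrt{p/T}$.

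*Part (a).* Here $\beta=o(\sqrt{\ell_1})$. Combine (B.2) and (B.3), and then let $\kappa\downarrow0$ and $d\to\infty$.

*Part (b), lower bound.* Here $\beta\to0$, $\ell_1=o(\beta^2)$ and $\mu R\to\infty$. Hence $p\to\infty$ and $R=o(p)$. Use Lemma A.5 with
$$u_0^2=\frac{\ell_1}{1+\eta},\qquad s^2=\frac{t\nu^2\ell_2}{1+\eta}.$$
The priors $\Pi_{\pm s}$ are asymptotically supported on $\mathcal A$, and $f=\pm\sqrt t\,\beta/(1+\eta)\to0$. The testing argument of Section B.1 gives $\liminf L_\alpha/\beta\ge\sqrt t/(1+\eta)$. Let $t\uparrow1$ and $\eta\downarrow0$.

*Part (b), upper bound.* Take any sequence $A\in\mathcal A$, and use the coordinates of (3.1). Then $P_Ua=(h_1,w)$ with $|w|^2=h_1(1-h_1)$. Since $a^\top\Theta=(P_Ua)^\top\Theta$, the first row of $\Theta$ is the combination of the other rows with coefficients $c_1=w/(1-h_1)$. The same reasoning applies to columns. Thus
$$\Theta=\begin{pmatrix}c_1^\top\Theta_cc_2&c_1^\top\Theta_c\\ \Theta_cc_2&\Theta_c\end{pmatrix},\qquad|c_j|^2=\frac{h_j}{1-h_j}\le(1+o(1))\ell_j .$$
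Write $\Theta_c=\nu_0UDV^\top$ with $r=R$. We have $y_1=\Theta_c^\top c_1+z_1$ and $y_2=\Theta_cc_2+z_2$, where $z_1$ and $z_2$ are standard Gaussian and $z_1,z_2,Y_c$ are independent. Then $\tilde f-f=e_0+e_1+e_2+e_3$, with
$$e_0=\nu_0\,c_1^\top U\{DF^\top k(S)UD-D\}V^\top c_2,\qquad e_1=\nu_0^{-1}z_1^\top Y_c^\top k(S)UDV^\top c_2,$$
$$e_2=c_1^\top UDF^\top k(S)z_2,\qquad e_3=\nu_0^{-2}z_1^\top Y_c^\top k(S)z_2 .$$
Lemma A.4 gives $|e_0|\le(\sqrt{1+\varepsilon}+o_P(1))\beta$.

Given $Y_c$, the other three terms are centered. Whp, $Y_cY_c^\top\preceq2N\Lambda$ and $0\preceq k(S)\preceq C_\varepsilon\Lambda^{-1}$, and these matrices commute. By (A.2) and interlacing, $k(S)$ has rank at most $R$ whp. Using (A.3), the conditional variances of $e_1$, $e_2$ and $e_3$ are whp at most constant multiples of
$$\frac{N\ell_2}{\nu_0^2}\asymp\frac{\beta^2}{\mu R},\qquad\ell_1,\qquad\frac{RN}{\nu_0^4}=\frac Rq\le2\ell_1 .$$
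Each is $o(\beta^2)$. Therefore $|\tilde f-f|\le(1+\varepsilon)\beta$ whp. The sequence was arbitrary, so this holds uniformly over $\mathcal A$.

*Part (c).* Only the lower bound remains. Here $\beta\to\infty$ and $\sqrt p\ge\sqrt p\,\ell_1\ge\beta$. Fix $M>0$ and $t\in(0,1/2)$. Use Lemma A.5 with $\eta=1$, $u_0^2=\ell_1/\sqrt\beta$ and $s=f/u_0$, where $|f|\le M$. Whp, $h_1\le\ell_1$ and
$$h_2\le\frac{2M^2\ell_2}{t\beta^{3/2}}\le\ell_2 .$$
Also $s^2\|\Gamma\|_F\le C_tM^2/(u_0^2\sqrt p)\le C_tM^2/\sqrt\beta\to0$.

Compare the conditional law of the first column under $Q_s$ with $N((f,0),I)$. The Kullback–Leibler divergence is at most $f^2|\psi|^2/2+s^4\|\Gamma\|_F^2/4$. By Pinsker's inequality, the experiment is within $CMt+o(1)$ in total variation of observing $N(f,1)$ together with independent variables whose law is free of $f$. Lemma A.6 gives
$$1-\alpha\le2\Phi(\liminf L_\alpha)-1+\frac1{2M}+CMt .$$
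Let $t\downarrow0$ and then $M\to\infty$. ∎

### B.3. Proof of Theorem 3.3

Let $\Theta_0$ correspond to $A_0$, with projectors $P_U$ and $P_V$. Let $a_0$ and $b_0$ be the unit vectors along $(I-P_U)a$ and $(I-P_V)b$. Since $R\le p\ell_1\le p/2$, the space orthogonal to $a$ and to the columns of $\Theta_0$ has dimension $p'\ge p/2$. Let $\xi$ be uniform on $\{\pm p'^{-1/2}\}^{p'}$ in an orthonormal basis of that space. Define $\xi_2$ in the same way on the response side, independently of $\xi$. Put
$$u=\sqrt{\ell_1/2}\,a_0+\xi,\qquad v=\sqrt{\ell_2/2}\,b_0+\xi_2,\qquad\Theta=\Theta_0+\theta uv^\top,\quad0\le\theta\le\varepsilon\nu .$$
The new factor is orthogonal to the old ones and adds at most $\ell_j/2$ to $h_j$. So these matrices belong to the class. The target equals $f(A_0)+c_0\theta$, where $c_0=(a^\top u)(b^\top v)\ge\sqrt{\ell_1\ell_2}/4$ is non-random.

Let $P_\theta$ be the resulting mixture, and let $(u',v')$ be an independent copy of $(u,v)$. Put $W_1=\sqrt p\,u^\top u'$ and $W_2=\sqrt T\,v^\top v'$. Each is a constant in $[0,1/2]$ plus a centered sub-Gaussian variable with variance proxy at most $2$. Hence
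$$1+\chi^2(P_\theta,P_0)=\mathbf E\exp\Big(\frac{\theta^2}{\nu^2}W_1W_2\Big)\le\mathbf E\,e^{\varepsilon^2(W_1^2+W_2^2)/2}\le\frac{e^{\varepsilon^2/2}}{1-4\varepsilon^2}\le1+7\varepsilon^2 .$$
So $\operatorname{TV}(P_\theta,P_0)\le2\varepsilon$. The worst case coverage is thus at most
$$2\varepsilon+\mathbf P_{A_0}\big(f(A_0)+c_0\theta\in I\big).$$
Averaging over $\theta\in[0,\varepsilon\nu]$ gives the inequality. For the two consequences, take $\varepsilon=(1-\alpha)/4$, or let $\varepsilon\downarrow0$ after passing to the limit. ∎

### B.4. Proof of Corollary 3.1

Here $\Theta=\sqrt nA$. For the upper bound, apply (B.1) and Lemma A.2 to every entry, with $\kappa=1/5$ and $d=\log(10pT/\alpha)$. Then $d\le C_\alpha\log T\le C_\alpha p$ and $\nu^2\ell_2/p\le\ell_1$. With probability at least $1-\alpha$, all errors in $\Theta$ are at most $C_\alpha(\sqrt{\ell_1\log T}+\beta)$.

For the lower bound, let $u$ be a unit vector whose first coordinate is $\sqrt{\ell_1}$ and whose other coordinates are equal. Consider
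$$\Theta_j=u\big(\theta\mathbf 1+c\sqrt{\log T}\,\mathbf e_j\big)^\top,\qquad j=1,\dots,T,$$
where $\mathbf e_j$ is the $j$-th coordinate vector. These belong to the class for large $\theta$, because $\mu\ge2$. They are $c\sqrt{\ell_1\log T}$ apart in maximum norm, with pairwise Kullback–Leibler divergence $c^2\log T$. Take $c$ small. Fano's inequality, or a two point argument when $T$ is bounded, gives $\sqrt nL_\alpha^\infty\ge c_\alpha\sqrt{\ell_1\log T}$.

Suppose the full lower bound fails along a sequence. Then $\sqrt nL_\alpha^\infty=o(\beta)$ and $\ell_1\log T=o(\beta^2)$, with $\beta\le1$. Thus $\ell_1\to0$ and $\mu R\ge\beta^2/\ell_1\gg\log T$. By Lemma A.5(i), the two priors of Section B.1 are then asymptotically supported on $\mathcal I$. The same contradiction follows. ∎

### B.5. Proof of Proposition 3.1

On the scale of $\Theta$, the estimator is $\mathcal T_\tau(\hat\Theta)$, where $\mathcal T_\tau$ soft thresholds the singular values at $\tau=\lambda_n/(2\sqrt n)$. Let $L$ be an honest half-length for it.

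Take $\Theta=\theta uv^\top$, with unit vectors satisfying $a^\top u=\sqrt{\ell_1}$ and $b^\top v=\sqrt{\ell_2}$. Write $M_\perp=(I-uu^\top)M(I-vv^\top)$. The estimation error minimizes
$$\tfrac12\|M-Z\|_F^2+\tau\big(\|\theta uv^\top+M\|_*-\theta\big).$$
As $\theta\to\infty$, the bracket tends to $u^\top Mv+\|M_\perp\|_*$ (Watson (1992); Lemma A.7 of Choudhury, Das and Chatterjee (2026)). By strong convexity, the error tends to
$$-\tau uv^\top+Z-Z_\perp+\mathcal T_\tau(Z_\perp).$$
The random part is odd in $Z$. Since $\alpha<1/2$, we get $L\ge\tau\sqrt{\ell_1\ell_2}$.

Suppose that $L\le(1-\varepsilon)(\sqrt p+\sqrt T)\sqrt{\ell_1\ell_2}$ along a subsequence. Then $L\to0$ and $\tau\le(1-\varepsilon)(\sqrt p+\sqrt T)$. The hypothesis also forces $p\to\infty$.

Now take $\Theta=0$. Whp, a fixed positive fraction of the singular values of $Z$ exceed $(1-\varepsilon/2)(\sqrt p+\sqrt T)$. This follows from the Marchenko–Pastur law, or from the Davidson–Szarek bound when $p/T\to0$. By rotation invariance, $\mathcal T_\tau(Z)^\top a$ is a spherically symmetric vector in $\mathbf R^T$ whose length is at least $c_\varepsilon\sqrt T$ whp. Hence $\mathbf P(|a^\top\mathcal T_\tau(Z)b|\le L)\to0$, which contradicts honesty. ∎

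### B.6. Proof of Theorem 4.1

*Part (a).* Let $E_{(k)}$ be the error matrix of group $k$. For any $M$,
$$\langle M,\hat\Theta_k-\Theta\rangle=\big\langle X_{(k)}(X_{(k)}^\top X_{(k)})^{-1}(X^\top X)^{1/2}M,\ E_{(k)}\big\rangle .$$
By (C.3), the first argument on the right has squared Frobenius norm at most $\|M\|_F^2/\kappa$ for $k\le4$, and at most $\|M\|_F^2/\kappa_5$ for $k=5$. By (C.2)′, Lemma A.2 therefore applies with $\tau=\sigma\kappa^{-1/2}$.

The decomposition (B.1) still holds. Its second term is at most $B(d)$ in absolute value, with probability at least $1-8e^{-d}$. Given the first four groups, its first term is sub-Gaussian with variance proxy $\sigma^2\ell_1/\kappa_5$. This proves (a).

*Part (b).* The argument is the usual one for the wild bootstrap of a contrast (Mammen (1993)). Condition on the first four groups. In either orientation, the first term of (B.1) has the form $\sum_ic_i\epsilon_i$, with the sum over the fifth group. Here $\epsilon_i=E_iv$ for a fixed unit vector $v$, and $\boldsymbol c=(c_i)$ lies in the column space of $X_{(5)}$. Consequently
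$$c_i^2\le h_{\max}|\boldsymbol c|^2,\qquad|\boldsymbol c|^2\le\ell_1/\kappa_5 .$$
If $\boldsymbol c=0$, this term and $q_\alpha^*$ both vanish. Otherwise put $\varsigma^2=\sum_ic_i^2\,\mathbf E\epsilon_i^2$. By (C.2)′ and (C.4), $\varsigma^2\le\sigma^2|\boldsymbol c|^2\le C\varsigma^2$. The Berry–Esseen theorem shows that $\sum_ic_i\epsilon_i/\varsigma$ is within $C\sqrt{h_{\max}}$ of $N(0,1)$ in Kolmogorov distance.

In the bootstrap,
$$\hat f^*-\hat f=\sum_ic_i\hat\epsilon_i\,(G_i^*/\mu_G-1),\qquad\hat\epsilon_i=(Y_i-X_i\hat A_5)v .$$
Each $\hat\epsilon_i-\epsilon_i$ is sub-Gaussian with variance proxy at most $\sigma^2h_{\max}$. Also $\operatorname{Var}(\sum_ic_i^2\epsilon_i^2)\le Ch_{\max}\varsigma^4$. Hence
$$\mathbf E\Big|\sum_ic_i^2\hat\epsilon_i^2-\varsigma^2\Big|\le C\sqrt{h_{\max}}\,\varsigma^2,\qquad\mathbf E\sum_i|c_i\hat\epsilon_i|^3\le C\sqrt{h_{\max}}\,\varsigma^3 .$$
The Berry–Esseen theorem, applied conditionally on all the data, gives $q_\alpha^*/\varsigma\to z_{\alpha/2}$ in probability. These bounds are uniform in $A$, $\boldsymbol c$ and $v$.

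It follows that $|\sum_ic_i\epsilon_i|\le q_\alpha^*$ with probability at least $1-\alpha-o(1)$. Combining this with the bound on the second term of (B.1) gives the coverage statement. The bound on $q_\alpha^*$ follows from $\varsigma^2\le\sigma^2\ell_1/\kappa_5$. ∎

## REFERENCES

1. ABADIE, A., DIAMOND, A. & HAINMUELLER, J. (2010) Synthetic control methods for comparative case studies. Journal of the American Statistical Association. 105. 493–505.
2. AGARWAL, A., DAHLEH, M., SHAH, D. & SHEN, D. (2023) Causal matrix completion. Proceedings of the 36th Conference on Learning Theory.
3. ARMSTRONG, T. B., WEIDNER, M. & ZELENEEV, A. (2022) Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
4. BAI, Z. D. & YIN, Y. Q. (1988) Convergence to the semicircle law. The Annals of Probability. 16. 863–875.
5. BAIK, J., BEN AROUS, G. & PÉCHÉ, S. (2005) Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. The Annals of Probability. 33. 1643–1697.
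6. BENAYCH-GEORGES, F. & NADAKUDITI, R. R. (2012) The singular values and vectors of low rank perturbations of large rectangular random matrices. Journal of Multivariate Analysis. 111. 120–135.
7. CAI, T. T. & GUO, Z. (2017) Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. The Annals of Statistics. 45. 615–646.
8. CAI, T. T. & ZHANG, A. (2018) Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. The Annals of Statistics. 46. 60–89.
9. CARPENTIER, A., KLOPP, O., LÖFFLER, M. & NICKL, R. (2018) Adaptive confidence sets for matrix completion. Bernoulli. 24. 2429–2460.
10. CHEN, Y., CHI, Y., FAN, J. & MA, C. (2021) Spectral methods for data science: a statistical perspective. Foundations and Trends in Machine Learning. 14. 566–806.
11. CHEN, Y., FAN, J., MA, C. & YAN, Y. (2019) Inference and uncertainty quantification for noisy matrix completion. Proceedings of the National Academy of Sciences. 116. 22931–22937.
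12. CHERNOZHUKOV, V., HANSEN, C., LIAO, Y. & ZHU, Y. (2023) Inference for low-rank models. The Annals of Statistics. 51. 1309–1330.
13. CHOI, J., KWON, H. & LIAO, Y. (2023) Inference for low-rank models without estimating the rank. arXiv:2311.16440.
14. CHOUDHURY, M., DAS, D. & CHATTERJEE, A. (2026) Low rank matrix estimation and asymptotic theory of bootstrap. arXiv:2612.09850.
15. DAVIDSON, K. R. & SZAREK, S. J. (2001) Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I. 317–366.
16. DONOHO, D. L. (1994) Statistical estimation and optimal recovery. The Annals of Statistics. 22. 238–270.
17. FAN, J., YAN, Y. & ZHENG, Y. (2024) When can weak latent factors be statistically inferred? arXiv:2407.03616.
18. HUANG, C. & GU, Y. (2026) From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.
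19. KOSTERLITZ, J. M., THOULESS, D. J. & JONES, R. C. (1976) Spherical model of a spin-glass. Physical Review Letters. 36. 1217–1220.
20. LEEB, H. & PÖTSCHER, B. M. (2006) Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. Econometric Theory. 22. 69–97.
21. LI, K.-C. (1989) Honest confidence regions for nonparametric regression. The Annals of Statistics. 17. 1001–1008.
22. LOW, M. G. (1997) On nonparametric confidence intervals. The Annals of Statistics. 25. 2547–2554.
23. MAMMEN, E. (1993) Bootstrap and wild bootstrap for high dimensional linear models. The Annals of Statistics. 21. 255–285.
24. MARCHENKO, V. A. & PASTUR, L. A. (1967) Distribution of eigenvalues for some sets of random matrices. Mathematics of the USSR-Sbornik. 1. 457–483.
25. ONATSKI, A., MOREIRA, M. J. & HALLIN, M. (2013) Asymptotic power of sphericity tests for high-dimensional data. The Annals of Statistics. 41. 1204–1231.
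26. RUDELSON, M. & VERSHYNIN, R. (2013) Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability. 18(82). 1–9.
27. TROPP, J. A. (2012) User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics. 12. 389–434.
28. WATSON, G. A. (1992) Characterization of the subdifferential of some matrix norms. Linear Algebra and its Applications. 170. 33–45.
29. XIA, D. & YUAN, M. (2021) Statistical inferences of linear forms for noisy matrix completion. Journal of the Royal Statistical Society: Series B. 83. 58–77.
30. ZHU, Y. (2019) How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
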